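# Reachable targets of probabilistic learning inference under implicit constraints: an exp(√ν) threshold for the size of the learned set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Soize's probabilistic learning inference, a kernel density prior on $\mathbb R^\nu$ is tilted to match given moments. The implicit constraint function is replaced by a kernel surrogate, rebuilt at each iteration from $N$ points. We ask which targets this procedure can reach when $\nu$ is large. First, we prove that for $\log N=o(\sqrt\nu)$ it acts on Lipschitz observables without outliers only by reweighting the kernels of the prior. This holds for arbitrary polynomially bounded tilts and superpolynomially many iterations. Second, we obtain sharp asymptotics for the first constrained iteration. The mean of a normalized linear observable can be pushed beyond the last kernel by $(\sqrt3+o(1))\log N/\sqrt\nu+o(1)$ and no further, and its variance cannot be brought below $1/2-o(1)$. At the threshold, targets beyond the last kernel are met by measures that are asymptotically singular with respect to the Kullback–Leibler posterior. The obstruction comes from the bandwidth: for a linear constraint, a very wide kernel recovers the posterior with polynomially many points.

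## 1. Introduction

We consider the method of Soize [1], which extends [2], for updating the probability model of a stochastic boundary value problem from target moments. The prior is a Gaussian kernel density estimate built on $\nu+1$ normalized training points in $\mathbb R^\nu$. The posterior is its Kullback–Leibler projection on a constraint $E\{h^c\}=b^c$. Since $h^c$ can only be evaluated pointwise, the generator uses a Nadaraya–Watson surrogate built on the $N$ points of the previous iteration.

The analysis in [1] lets $N\to\infty$ with $\nu$ fixed, whereas the application has $\nu=49$ and $N=10^4$. The surrogate cannot be expected to be accurate there. This alone does not condemn the method, because the Lagrange multiplier is tuned on the true moments and could compensate for a weak surrogate. The relevant question is therefore: *which targets can be reached with $N$ points, and by which measures?* To our knowledge, it has not been studied.

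*(i) Earlier work.* In high dimension, a kernel sum at a typical point can be dominated by the nearest data points. Biroli and Mézard [3] analyze this transition for exponentially large samples, and [4, Section 6.3] discusses its bandwidth scale. A tilted measure, however, can live on rare Voronoi cells, so we need estimates valid for every cell.

Lemma 1 is an analogue, relative to the mass of a smoothed cell, of two bounds for polytopes with $N$ facets. These are Nazarov's $O(\sqrt{\log N})$ bound on Gaussian surface area [7] and the $O(\log N)$ bound on total influence of De, Nadimpalli and Servedio [8]. The scale $\exp(\sqrt\nu)$ also appears in [8], for approximating a ball by polytopes. We borrow the generator form of Stein's method [9] and the counting argument of Derrida's random energy model [5]. The dependence of a cell's mass on the norm of its nucleus is the hubness effect [6].

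*(ii) Organization and novelties of the paper.* Section 2 sets the problem. Section 3 treats the complete iteration: Proposition 1 bounds everything that is not a reweighting of the kernels. Section 4 treats the first constrained iteration. Proposition 2 gives lower bounds on the variance and on the divergence, for arbitrary constraints. Proposition 3 gives the exact response to a linear constraint and shows that Proposition 1 has the right order. Section 5 gives a remedy and returns to the application of [1].

**Notations**

- $|\cdot|$, $\langle\cdot,\cdot\rangle$: Euclidean norm and inner product.
- $\gamma$: standard Gaussian measure on $\mathbb R^\nu$.
- $\mu(\varphi)=\int\varphi\,d\mu$ and $\|\varphi\|_{r,\mu}=\mu(|\varphi|^r)^{1/r}$.
- $D(\cdot,\cdot)$: Kullback–Leibler divergence.
- $C,c$: positive constants depending only on the constant $K$ below.
- w.h.p.: with probability tending to 1 as $\nu\to\infty$.

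Throughout, $\nu$ is sufficiently large.

## 2. Setting the problem

### 2.1. Prior probability measure

As in [1, Section 5.6], there are $n=\nu+1$ training points, with $\sum_j\eta^j=0$ and $\sum_j\eta^j\otimes\eta^j=\nu I$. Their Gram matrix is then $\nu(\delta_{jk}-1/n)$, so they form a regular simplex. The prior is the uniform mixture of the kernels $\mathcal N((\hat s/s)\eta^j,\hat s^2I)$, where
$$s=\big(4/(n(2+\nu))\big)^{1/(\nu+4)}\to1,\qquad \hat s=s\,(s^2+\nu/n)^{-1/2}\to1/\sqrt2 .$$
It is centered, with identity covariance. We work in the variable $x=\eta/\hat s$. With $x_j=\eta^j/s$, the prior becomes
$$p=\frac1n\sum_j\gamma_j,\qquad \gamma_j=\mathcal N(x_j,I),\qquad |x_j|\le2\sqrt\nu,\qquad |x_j-x_k|^2\ge2\nu\quad(j\ne k).$$

### 2.2. Sequence of surrogate posteriors

Put $q_0=p$. Iteration $i\ge1$ chooses a symmetric matrix $B=B_i$ and then draws a learned set $y_1,\dots,y_N$ independently from $q_{i-1}$. It next chooses real numbers $f_1,\dots,f_N$ and defines
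$$w_\ell(x)=\frac{e^{-\langle B(x-y_\ell),x-y_\ell\rangle/2}}{\sum_me^{-\langle B(x-y_m),x-y_m\rangle/2}},\qquad \hat f=\sum_\ell f_\ell w_\ell,\qquad q_i\propto e^{\hat f}p .\tag{2.1}$$
In [1], $f_\ell=-\langle\lambda,h^c(\hat sy_\ell)\rangle$, with $\lambda$ updated by Newton's method. We allow the $f_\ell$ to depend in any way on the current and past sets.

Two idealizations are made. The generator is assumed to have reached its invariant measure, which is $q_i$ by [1, Proposition 4]. Also, $B_i$ is fixed before the set is drawn. In [1], $B=\hat s^2s_{\rm SB}^{-2}[\sigma]^{-2}$, where $s_{\rm SB}$ is Silverman's bandwidth and $[\sigma]$ contains estimated standard deviations. We thus replace these estimates by their exact values.

**Hypothesis 1.** For a fixed $K\ge3$ and at every iteration,
$$K^{-1}I\le B_i\le KI,\qquad \max_\ell f_\ell-\min_\ell f_\ell\le\nu^K .$$
Moreover $N\ge2$ and $L:=\max(\log N,\log^3\nu)\le\nu/\log^3\nu$. We put $\varepsilon=\sqrt{L/\nu}$.

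In this range $s_{\rm SB}\to1$, so the choice of [1] gives $B_1=\beta I$ with $\beta\to1/2$. At later iterations, the hypothesis asks that the standard deviations stay bounded above and below.

### 2.3. Reweighting and displacement

The measure $q_i$ is the $x$-marginal of the probability measure $Q_i(j,dx)\propto e^{\hat f(x)}\gamma_j(dx)$. Let $(\omega_j)$ be its other marginal. The *displacement* of an observable $\varphi$ is
$$\Delta_i(\varphi)=q_i(\varphi)-\sum_j\omega_j\gamma_j(\varphi).$$
It is the part of the moment that reweighting the kernels does not explain.

For a deterministic unit vector $e$, write
$$X=\langle e,x\rangle,\qquad X_j=\langle e,x_j\rangle,\qquad X_*=\max_jX_j .$$
The exact tilts of the prior by linear functions are
$$p_v\propto e^{\langle v,x\rangle}p\propto\sum_je^{\langle v,x_j\rangle}\mathcal N(x_j+v,I).\tag{2.2}$$
Every target for the mean of $X$ is therefore feasible, with posterior $p^c=p_{\tau e}$ for some $\tau$. For the target $X_*+z$, comparison with a single translated kernel gives
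$$D(p^c,p)\le\log n+z^2/2 .\tag{2.3}$$

## 3. Mathematical analysis of the complete iteration

We use the following standard facts. In (F1) and (F2), $w$ is log-concave with values in $(0,1]$, $\theta=\gamma_j(w)$, and $\mu=w\gamma_j/\theta$. Each $w_\ell$ is log-concave, since $-\log w_\ell$ is a log-sum-exp of affine functions.

- **(F1)** If $\varphi$ is 1-Lipschitz, then $\operatorname{Var}_\mu\varphi\le1$ and $\mu(|\varphi-\mu(\varphi)|>t)\le2e^{-t^2/2}$ (see [10]).
- **(F2)** $|\mu(x)-x_j|^2\le2\log(1/\theta)$. This follows from Jensen's inequality and $\mu(e^{\langle a,x-x_j\rangle})\le e^{|a|^2/2}/\theta$.
- **(F3)** If $\gamma(U)\ge1/4$, then $\gamma(U+a)\ge\frac18e^{-|a|^2/2-2|a|}$. This follows by restricting the translation formula to $\{g:\langle a,g\rangle\le2|a|\}$.

We may draw labelled points $(j(\ell),y_\ell)$ from $Q_{i-1}$. We put $g_\ell=y_\ell-x_{j(\ell)}$ and $u_\ell=g_\ell/|g_\ell|$.

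**Definition 1 (Regular learned set).** The set is regular for $B$ if, for all $\ell\ne m$ and all $k$,
$$|\langle Bg_\ell,g_\ell\rangle-\operatorname{tr}B|\le16K\sqrt{\nu L},\tag{3.1}$$
$$|g_\ell|\le2\sqrt\nu,\qquad|\langle Bg_\ell,g_m\rangle|\le\frac{\nu}{10K},\qquad|\langle Bg_\ell,x_k\rangle|\le\frac{\nu}{10K}.\tag{3.2}$$

For a regular set, $|y_\ell|\le4\sqrt\nu$ and
$$\langle Bg_\ell,y_\ell-y_m\rangle\ge\nu/(2K)\qquad(m\neq\ell).\tag{3.3}$$
Expanding the squares in (2.1) at $x=x_{j(\ell)}+g$ gives
$$\log\frac{w_\ell}{w_m}\ge\langle Bg,y_\ell-y_m\rangle+\begin{cases}-16K\sqrt{\nu L}&\text{if }j(m)=j(\ell),\\ \nu/(2K)&\text{otherwise.}\end{cases}\tag{3.4}$$
We define
$$\theta_{j\ell}=\gamma_j(w_\ell),\qquad\mu_{j\ell}=w_\ell\gamma_j/\theta_{j\ell},\qquad V_\ell=\{w_\ell\ge\nu^{K+1}(1-w_\ell)\}.$$
The sets $V_\ell$ are disjoint.

**Lemma 1 (Mass and boundary of the cells).** *Let the set be regular.*

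*(a) There is $A=A(K)$ such that $\theta_{j(\ell)\ell}\ge e^{-AL}$ for all $\ell$.*

*Put $A'=2A+22$. Call $(j,\ell)$ heavy if $\theta_{j\ell}\ge e^{-A'L}$, and light otherwise. For a heavy pair, with $\mu=\mu_{j\ell}$:*

*(b) $\mu(1-w_\ell)\le C\varepsilon$ and $\mu(\mathbb R^\nu\setminus V_\ell)\le C\varepsilon\log\nu$.*

*(c) For every $C^1$ vector field $v$ with bounded derivative,*
$$\big|\mu\big(\langle x-x_j,v\rangle-\operatorname{div}v\big)\big|\le C\varepsilon\,\|R_v\|_{L,\gamma_j},\qquad R_v(x)=\max_m|\langle By_m,v(x)\rangle| .$$

**Proof (Lemma 1).** (a) Let $U$ be the set of $g$ such that $\langle Bg,y_\ell-y_m\rangle\ge-16K\sqrt{\nu L}$ for all $m$. Since $|B(y_\ell-y_m)|\le8K\sqrt\nu$, we have $\gamma(U)\ge1-Ne^{-2L}\ge1/4$.

Take $a=66K^2\varepsilon g_\ell$, so that $|a|\le C\sqrt L$. For $g\in U+a$, (3.3) and (3.4) give $\log(w_\ell/w_m)\ge K\sqrt{\nu L}\ge L$ for all $m\neq\ell$. Hence $w_\ell\ge1/2$ there, and (F3) concludes.

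(b) Let $\Lambda=\log(w_\ell/(1-w_\ell))$ and $u=u_\ell$. We have
$$\nabla\log w_\ell=(1-w_\ell)\nabla\Lambda=\sum_{m\ne\ell}w_mB(y_\ell-y_m),\tag{3.5}$$
so (3.3) gives $\partial_u\Lambda\ge\sqrt\nu/(4K)$. By (F1) and (F2), $\mu(|\langle u,x-x_j\rangle|)\le C\sqrt L$. Gaussian integration by parts gives $\mu(\partial_u\log w_\ell)=\mu(\langle u,x-x_j\rangle)$, which proves the first bound.

Let $T=(K+1)\log\nu$ and $\Psi=\log(1+e^{\min(\Lambda,T)})$. The inequality $(1+1/y)\log(1+y)\le\log(1+y)+1$ shows that $0\le\Psi\le(T+2)w_\ell$. Also $\partial_u\Psi=w_\ell1_{\{\Lambda<T\}}\partial_u\Lambda$ almost everywhere. Therefore
$$\frac{\sqrt\nu}{4K}\,\mu(\Lambda<T)\le\frac{\gamma_j(\partial_u\Psi)}{\theta_{j\ell}}=\frac{\gamma_j(\langle u,x-x_j\rangle\Psi)}{\theta_{j\ell}}\le C(T+2)\sqrt L .$$

(c) By integration by parts, the left-hand side equals $|\mu(\langle\nabla\log w_\ell,v\rangle)|$. By (3.5), this is at most $2\mu((1-w_\ell)R_v)$. Hölder's inequality, part (b), and $\mu\le e^{A'L}\gamma_j$ bound it by $2(C\varepsilon)^{1-1/L}e^{A'}\|R_v\|_{L,\gamma_j}$. Finally, $\varepsilon^{-1/L}$ is bounded. ∎

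We now view $\mu_{j\ell}$ as a measure on $\{j\}\times\mathbb R^\nu$ and put
$$Z=\sum_{j,\ell}e^{f_\ell}\theta_{j\ell},\qquad\pi_{j\ell}=e^{f_\ell}\theta_{j\ell}/Z,\qquad\bar Q=\sum_{j,\ell}\pi_{j\ell}\mu_{j\ell}.$$

**Lemma 2 (The surrogate posterior is nearly a mixture of cells).** *Let $Q=Q_i$ be built on a regular set. There is $\delta=C\varepsilon\log\nu=o(1)$ such that the following hold for all admissible $(f_\ell)$.*

*(a)* $\displaystyle e^{-1/\nu}\sum_{j,\ell}\pi_{j\ell}1_{V_\ell}\mu_{j\ell}\le Q\le\bar Q/(1-\delta)$, *and the light pairs have total $\pi$-weight at most $e^{-10L}$.*

*(b) For every Borel set $U$, $\;Q(x-x_j\in U)\le2e^{A'L}\gamma(U)+2e^{-10L}$.*

*(c) Let $\varphi$ be 1-Lipschitz, $M_{j\ell}=\mu_{j\ell}(\varphi)-\gamma_j(\varphi)$, and $M=\max_{\rm heavy}|M_{j\ell}|$. Then*
$$\Big|\Delta_i(\varphi)-\sum_{\rm heavy}\pi_{j\ell}M_{j\ell}\Big|\le C\delta\big(M+\sqrt{\log\nu}\big),\tag{3.6}$$
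$$\Delta_i(\varphi)^2\le C\sum_{\rm heavy}\pi_{j\ell}M_{j\ell}^2+C\delta .\tag{3.7}$$

**Proof (Lemma 2).** (a) By Lemma 1(a), $Z\ge e^{-AL}\sum_\ell e^{f_\ell}$. Hence
$$\sum_{\rm light}\pi_{j\ell}\theta_{j\ell}^{-1/2}\le ne^{AL-A'L/2}\le e^{-10L}.\tag{3.8}$$
On $V_\ell$ we have $|\hat f-f_\ell|\le1/\nu$. Together with Jensen's inequality, this gives
$$e^{-1/\nu}\sum_\ell1_{V_\ell}w_\ell e^{f_\ell}\le e^{\hat f}\le\sum_\ell w_\ell e^{f_\ell}.$$
By Lemma 1(b) and (3.8), the normalizing constant $\sum_j\gamma_j(e^{\hat f})$ lies in $[(1-\delta)Z,Z]$. This proves (a).

(b) Use (a) and the bound $\mu_{j\ell}\le e^{A'L}\gamma_j$ for heavy pairs.

(c) Let $\xi(j,x)=\varphi(x)-\gamma_j(\varphi)$, so that $\Delta_i(\varphi)=Q(\xi)$. The measure $\bar Q-(1-\delta)Q$ is positive, is dominated by $\bar Q$, and has mass $\delta$. Hölder's inequality therefore gives
$$|Q(\xi)-\bar Q(\xi)|\le4\delta^{1-1/r}\|\xi\|_{r,\bar Q}\qquad(r\ge2).$$
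By Cauchy–Schwarz and (3.8), the light pairs contribute at most $e^{-10L}\max_j\|\xi\|_{2r,\gamma_j}^r$ to $\bar Q(|\xi|^r)$, for every $r\ge1$. With (F1), we obtain
$$\|\xi\|_{r,\bar Q}\le M+C\sqrt r,\qquad\|\xi\|_{2,\bar Q}^2\le\sum_{\rm heavy}\pi_{j\ell}M_{j\ell}^2+2 .$$
Taking $r=\log\nu$, for which $\delta^{-1/r}\le C$, gives (3.6). Taking $r=2$ gives (3.7). ∎

The next lemma shows that the constants do not deteriorate along the iteration.

**Lemma 3 (Propagation of regularity).** *Let $Q$ be $Q_0$ or be built on a regular set, and let $K^{-1}I\le B'\le KI$. Then $N$ independent draws from $Q$ are regular for $B'$ with probability at least $1-e^{-5L}$.*

**Proof (Lemma 3).** Under $\gamma$, each condition in (3.2) fails with probability at most $2e^{-c\nu}$. For the middle condition, we first fix $g_m$ with $|g_m|\le2\sqrt\nu$. Lemma 2(b), which is trivial for $Q_0$, turns this bound into $3e^{-10L}$ under $Q$. There are at most $3e^{2L}$ such conditions.

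For (3.1), let $\mu=\mu_{j\ell}$ be heavy and let $\varphi=|B'^{1/2}(x-x_j)|$. For $v=B'(x-x_j)$, the function $R_v$ is, under $\gamma_j$, the largest modulus of $N$ centered Gaussian variables of variance at most $C\nu$. Thus $\|R_v\|_{L,\gamma_j}\le C\sqrt{\nu L}$, and Lemma 1(c) gives
$$|\mu(\varphi^2)-\operatorname{tr}B'|\le CL .\tag{3.9}$$
The same holds for $\mu=\gamma_j$. By (F1), $\big|\varphi-\mu(\varphi^2)^{1/2}\big|\le5\sqrt{KL}$ outside a set of $\mu$-measure $2e^{-8L}$. Outside this set,
$$|\varphi^2-\operatorname{tr}B'|\le15K\sqrt{\nu L}+CL\le16K\sqrt{\nu L}.$$
Lemma 2(a) and a union bound conclude. ∎

**Proposition 1 (Below the threshold, the iteration only reweights).** *Assume Hypothesis 1. Let $\varphi$ be a deterministic $C^1$ function with $|\nabla\varphi|\le1$, and put $d_i=\max_j\sup_x|\langle B_ix_j,\nabla\varphi(x)\rangle|$.*

*(a) With probability at least $1-e^{-3L}$, for all $1\le i\le e^L$,*
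$$|\Delta_i(\varphi)|\le C\Big(\frac L{\sqrt\nu}+\varepsilon d_i\Big).$$

*(b) Suppose that $L/\sqrt\nu+\varepsilon d_i\le\rho$ for all $i$, where $\rho\to0$ is deterministic. Then w.h.p., for all $1\le i\le e^L$,*
$$\operatorname{Var}_{q_i}\varphi\ge\min_j\operatorname{Var}_{\gamma_j}\varphi-C\rho^{2/3}.$$

**Proof (Proposition 1).** (a) The Ornstein–Uhlenbeck solution of Stein's equation is
$$v_j(x)=\int_0^1\!\!\int\nabla\varphi\big(x_j+\tau(x-x_j)+\sqrt{1-\tau^2}\,g\big)\,\gamma(dg)\,d\tau .$$
It is $C^1$ with bounded derivative, and $\varphi-\gamma_j(\varphi)=\langle x-x_j,v_j\rangle-\operatorname{div}v_j$. Moreover $|v_j|\le1$ and $|\langle B_ix_k,v_j\rangle|\le d_i$ for all $k$.

Condition on the past and on $B_i$, assuming that the previous sets are regular. Define
$$F(g)=\sum_j\int|\langle B_ig,v_j(x)\rangle|^L\,\gamma_j(dx).$$
By Fubini's theorem, $\gamma(F)\le n(K\sqrt L)^L$. By Markov's inequality and Lemma 2(b) for $Q_{i-1}$,
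$$F(g_m)\le e^{(A'+10)L}\,n\,(K\sqrt L)^L\quad\text{for all }m,$$
except with probability $4e^{-9L}$. On this event, for every $j$,
$$\|R_{v_j}\|_{L,\gamma_j}\le d_i+\Big(\sum_mF(g_m)\Big)^{1/L}\le d_i+C\sqrt L .$$
By Lemma 3, the new set is regular except with probability $e^{-5L}$. Lemma 1(c) then gives $M\le C\varepsilon(d_i+\sqrt L)$. Since $\delta\sqrt{\log\nu}\le C\varepsilon\sqrt L$, the bound follows from (3.6). We sum the failure probabilities over $i$.

(b) Apply (a) to $\cos(\tau\varphi)/\tau$ and $\sin(\tau\varphi)/\tau$, with $\tau=\rho^{1/3}$. This gives
$$|q_i(e^{\mathrm i\tau\varphi})|\le\max_j|\gamma_j(e^{\mathrm i\tau\varphi})|+C\tau\rho .$$
The squared modulus of a characteristic function is $E\cos\tau(\varphi-\varphi')$, where $\varphi'$ is an independent copy. Taylor's formula and (F1) therefore give
$$1-\tau^2\operatorname{Var}_{q_i}\varphi\le1-\tau^2\min_j\operatorname{Var}_{\gamma_j}\varphi+C\tau^4+C\tau\rho .\qquad∎$$

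**Remark 1.** The term $\varepsilon d_i$ accounts for outliers in the training set. For $\varphi=X$ and isotropic $B_i$, we have $d_i\le K\max_j|X_j|$, while the root mean square of the $X_j$ tends to 1. Suppose that $\max_j|X_j|=o(\nu^{1/4})$ and fix $z>0$. If $\log N\le cz\sqrt\nu$, then w.h.p. the target $X_*+z$ is missed at each of the first $e^L$ iterations, however the multipliers are updated.

## 4. Sharp analysis of the first constrained iteration

**Hypothesis 2.** Hypothesis 1 holds, $i=1$, $B=\beta I$, and $\log N\ge\log^4\nu$. Thus $L=\log N$ and $n=N^{o(1)}$.

Let $J_j=\{\ell:j(\ell)=j\}$. W.h.p., $N/(2n)\le|J_j|\le2N/n$ for all $j$, and we condition on such labels. The $g_\ell$ are then independent with law $\gamma$. Put
$$a_\ell=\frac{\langle e,g_\ell\rangle}{\sqrt L},\qquad b_\ell=\frac{|g_\ell|^2-\nu}{2\sqrt{\nu L}},\qquad\mathcal I(a,b)=\frac{a^2}2+b^2 .$$
For fixed real $\sigma$ and $\tau$,
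$$Ee^{L(\sigma a_\ell+\tau b_\ell)}=(1-\tau\varepsilon)^{-\nu/2}\exp\Big(-\frac{\tau\varepsilon\nu}2+\frac{\sigma^2L}{2(1-\tau\varepsilon)}\Big)=N^{\sigma^2/2+\tau^2/4+o(1)}.\tag{4.1}$$
By the Gärtner–Ellis theorem [11], $(a_\ell,b_\ell)$ satisfies a large deviation principle with speed $L$ and rate $\mathcal I$. Markov's and Chebyshev's inequalities then give, w.h.p., for all $j$ and any fixed nondegenerate rectangle $U$,
$$\max_\ell\mathcal I(a_\ell,b_\ell)\le1+o(1),\qquad\#\{\ell\in J_j:(a_\ell,b_\ell)\in U\}\le N^{1-\inf_U\mathcal I+o(1)}.\tag{4.2}$$
The second bound is an equality when $\inf_U\mathcal I<1$.

We need two more standard facts.

- **(F4)** If $\vartheta$ is uniform on the unit sphere of $\mathbb R^k$ and $\varphi$ is 1-Lipschitz, then $P(|\varphi(\vartheta)-E\varphi(\vartheta)|>t)\le2e^{-ckt^2}$ (see [10]). Also $Ee^{k\vartheta_1^2/4}\le\sqrt2$, by comparison with Gaussian moments.
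- **(F5)** For a probability measure $q$ and a bounded function $\psi$, $q(\psi)\le D(q,p)+\log p(e^\psi)$.

**Lemma 4 (Asymptotic shape of all the cells).** *Under Hypothesis 2, w.h.p. the heavy pairs are exactly the pairs $(j(\ell),\ell)$, and every other pair has $\theta_{j\ell}\le e^{-c\nu}$. Write $\theta_\ell,\mu_\ell,\pi_\ell$ for the heavy pairs, and $M_\ell=\mu_\ell(X)-X_{j(\ell)}$. Then w.h.p., uniformly in $\ell$,*
$$\theta_\ell=N^{-(\sqrt3+b_\ell)^2/2+o(1)}\ge N^{-4},\qquad M_\ell=\big((\sqrt3+b_\ell)a_\ell+o(1)\big)\frac L{\sqrt\nu},\tag{4.3}$$
$$\operatorname{Var}_{\mu_\ell}X\ge1-o(1),\qquad\frac1n\sum_\ell\theta_\ell\exp\frac{M_\ell^2}{32\varepsilon^2}\le\nu .\tag{4.4}$$

**Proof (Lemma 4).** *(i) Reduction to one kernel.* The set is regular w.h.p. If $m\notin J_j$, then (3.4), applied with any $\ell\in J_j$, gives $\theta_{jm}\le e^{-c\nu}$. This proves the first assertion.

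For $\ell\in J_j$, replacing $w_\ell$ by $w_\ell/\sum_{m\in J_j}w_m$ increases it by at most $\sum_{m\notin J_j}w_m$. By Lemma 1(a) and Cauchy–Schwarz, this changes $\log\theta_\ell$ and the first two moments of $\mu_\ell$ by $O(e^{-c\nu})$. We make this replacement for the rest of the proof.

In the variable $g=x-x_j$, the weights indexed by $J_j$ are now proportional to $\exp(\beta\sqrt{\nu L}\,S_m)$, where
$$S_m(g)=\langle g,g_m\rangle/\sqrt{\nu L}-b_m .$$
This construction commutes with simultaneous rotations of the $g_m$.

*(ii) The largest score.* Let $S=\max_{m\in J_j}S_m$ and fix $0<\kappa<1/100$. The shell $\big||g|/\sqrt\nu-1\big|\le\sqrt\varepsilon$ has $\gamma$-measure at least $1-N^{-20}$.

For fixed $g$, $S_m(g)$ has the law of $a_m|g|/\sqrt\nu-b_m$. By (4.1), for fixed $r>0$, we have $P(S_m(g)>r)=N^{-r^2/3+o(1)}$ uniformly on the shell. Thus, on the shell,
$$P(S(g)>\sqrt3+\kappa)\le N^{-\kappa},\qquad P(S(g)\le\sqrt3-\kappa)\le\exp(-N^\kappa).$$
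By Fubini's theorem and Markov's inequality, w.h.p., for all $j$,
$$\gamma(S>\sqrt3+\kappa)\le1/4,\qquad\gamma(S\le\sqrt3-\kappa)\le N^{-10}.\tag{4.5}$$

*(iii) Mass and barycenter.* W.h.p., $|g_\ell|=(1+o(1))\sqrt\nu$ and $|\langle u_\ell,g_m\rangle|\le3\sqrt L$ for all $\ell\ne m$. Put $r_\ell=\sqrt3+b_\ell$.

The set $\{S\le\sqrt3+\kappa,\ \langle g,u_\ell\rangle\ge0\}$ has measure at least $1/4$. On its translate by $(r_\ell+3\kappa)\sqrt L\,u_\ell$, we have $S_\ell\ge\sqrt3+3\kappa-o(1)$ and $S_m\le\sqrt3+\kappa+o(1)$ for $m\ne\ell$. Hence $w_\ell\ge1/2$ there, and (F3) gives
$$2\log(1/\theta_\ell)\le(r_\ell+3\kappa)^2L+o(L).$$
Since $|b_\ell|\le1+o(1)$, this implies $\theta_\ell\ge N^{-4}$.

Conversely, if $S>\sqrt3-\kappa$ and $S_\ell<\sqrt3-2\kappa$, then $w_\ell\le e^{-\beta\kappa\sqrt{\nu L}}\le N^{-10}$. With (4.5), this gives $\mu_\ell(S_\ell<\sqrt3-2\kappa)\le2N^{-6}$. Let $\bar g_\ell=\mu_\ell(g)$. By (F1) and (F2),
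$$(r_\ell-2\kappa-o(1))\sqrt L\le\langle\bar g_\ell,u_\ell\rangle\le|\bar g_\ell|\le\sqrt{2\log(1/\theta_\ell)}\le(r_\ell+3\kappa+o(1))\sqrt L .$$
As $\kappa$ is arbitrary, we obtain the formula for $\theta_\ell$, together with
$$\bar g_\ell=(r_\ell+o(1))\sqrt L\,u_\ell+\bar g_\ell^\perp,\qquad\bar g_\ell^\perp\perp u_\ell,\qquad|\bar g_\ell^\perp|=o(\sqrt L).$$

*(iv) Rotations.* Given $g_\ell$ and $|\bar g_\ell^\perp|$, the direction of $\bar g_\ell^\perp$ is uniform in $u_\ell^\perp$. By (F4), w.h.p. $|\langle e,\bar g_\ell^\perp\rangle|\le C\varepsilon|\bar g_\ell^\perp|$ for all $\ell$. Since $\langle e,u_\ell\rangle=(a_\ell+o(1))\varepsilon$, the formula for $M_\ell$ follows.

Let $\Gamma_\ell=I-\operatorname{Cov}\mu_\ell$. By (F1), $0\le\Gamma_\ell\le I$. By (3.9) with $B'=I$, and (F2), $\operatorname{tr}\Gamma_\ell\le CL$. Given $g_\ell$, the law of $\Gamma_\ell$ is invariant under the rotations that fix $u_\ell$. Apply (F4) to $\vartheta\mapsto|\Gamma_\ell^{1/2}\vartheta|$ on the unit sphere of $u_\ell^\perp$. W.h.p., for all $\ell$,
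$$|\Gamma_\ell^{1/2}e|\le|\langle e,u_\ell\rangle|+\sqrt{\operatorname{tr}\Gamma_\ell/(\nu-1)}+C\varepsilon=O(\varepsilon).$$
This is the variance bound.

Finally, given $\theta_\ell$ and $|\bar g_\ell|$, the direction of $\bar g_\ell$ is uniform in $\mathbb R^\nu$, and $\sum_\ell\theta_\ell=n$. By (F4), the normalized sum in (4.4), restricted to the indices with $|\bar g_\ell|^2\le8L$, has expectation at most $\sqrt2$. W.h.p. this restriction removes no index, and Markov's inequality concludes. ∎

**Proposition 2 (Variance floor and cost in divergence).** *Under Hypothesis 2, w.h.p. and simultaneously for all admissible $(f_\ell)$,*
$$\text{(a)}\ \ \operatorname{Var}_{q_1}X\ge1-o(1),\qquad\qquad\text{(b)}\ \ \Delta_1(X)^2\le C\,\frac{\log N}\nu\,D(q_1,p)+o(1).$$

**Proof (Proposition 2).** (a) Let $Y=X-q_1(X)$. By (F1) and (4.4),
$$\|Y\|_{4,\mu_\ell}\le|\mu_\ell(Y)|+C\le C\|Y\|_{2,\mu_\ell}.$$
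Lemma 1(b) and Cauchy–Schwarz then give
$$\mu_\ell(1_{V_\ell}Y^2)\ge(1-C\sqrt\delta)\,\mu_\ell(Y^2)\ge1-o(1).$$
The lower bound in Lemma 2(a) concludes.

(b) Let $\psi=\sum_\ell1_{V_\ell}M_\ell^2/(32\varepsilon^2)$. Lemma 4 gives $p(V_\ell)\le2p(w_\ell)\le3\theta_\ell/n$, and hence
$$p(e^\psi)\le4\nu .\tag{4.6}$$
Lemmas 1(b) and 2(a) give $q_1(V_\ell)\ge\pi_\ell/2$. By (F5),
$$\sum_\ell\pi_\ell M_\ell^2\le64\varepsilon^2\big(D(q_1,p)+\log4\nu\big).$$
We conclude by (3.7), since $\varepsilon^2\log\nu\to0$. ∎

**Remark 2.** The prior variance of $X$ is $\hat s^{-2}\to2$. Part (a) says that no constraint reduces it by more than half in this iteration, even with $N=\exp(\nu/\log^3\nu)$. By (b), meeting a target $X_*+z$, with $z>0$ fixed, costs a divergence of at least $cz^2\nu/\log N$. Its ratio to the minimal divergence, bounded in (2.3), tends to infinity.

**Definition 2 (Response function).** For $t\ge0$, let $(a(t),b(t))$ be the maximizer, on the ellipse $\{\mathcal I\le1\}$, of the strictly concave function
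$$\Phi_t(a,b)=ta+1-\mathcal I(a,b)-\tfrac12(\sqrt3+b)^2=ta-\tfrac12a^2-\tfrac32\big(b+\tfrac1{\sqrt3}\big)^2 .$$
Put $\mathcal R(t)=(\sqrt3+b(t))\,a(t)$ and $\mathcal R(-t)=-\mathcal R(t)$.

For $0\le t\le2/\sqrt3$, the maximizer is $(t,-1/\sqrt3)$, and $\mathcal R(t)=2t/\sqrt3$. For larger $t$, it is $\big(t/(1+\zeta),-\sqrt3/(3+2\zeta)\big)$, where $\zeta>0$ is determined by $\mathcal I=1$. As $t\to\infty$, it moves along the boundary to $(\sqrt2,0)$. Thus $\mathcal R$ is continuous and increases to $\sqrt6$.

**Proposition 3 (Exact response to a linear constraint).** *Assume Hypothesis 2. For $|t|\le\nu^{K-1}$, let $q^t$ be the measure $q_1$ obtained with $f_\ell=t\sqrt L\,\langle e,y_\ell\rangle$. The following hold w.h.p.*

*(a) Uniformly in $t$, $\;\Delta_1(X)=(\mathcal R(t)+o(1))\log N/\sqrt\nu$.*

*(b) The largest reachable mean is*
$$\max_tq^t(X)=X_*+(\sqrt6+o(1))\frac{\log N}{\sqrt\nu}+o(1).$$

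*(c) Suppose that $\log N/\sqrt\nu\to\alpha\in(0,\infty)$, and fix $0<z<\sqrt6\,\alpha$. The equation $q^t(X)=X_*+z$ has a solution. For every solution, the total variation distance between $q^t$ and the posterior $p^c$ for the same target is $1-o(1)$.*

In the variable $\eta$, the constant in (b) is $\lim\hat s\sqrt6=\sqrt3$.

**Proof (Proposition 3).** (a) Replacing $e$ by $-e$, we may take $t\ge0$. By (4.3), within each $J_j$,
$$\pi_\ell\propto N^{ta_\ell-(\sqrt3+b_\ell)^2/2+o(1)},$$
where the $o(1)$ does not depend on $t$. We claim that these weights concentrate on the indices with $(a_\ell,b_\ell)=(a(t),b(t))+o(1)$, uniformly in $j$ and $t$.

By a diagonal argument, we may assume (4.2) for all rational rectangles. By compactness, it then suffices to consider sequences $t_\nu\to t\in[0,\infty]$.

Suppose $t<\infty$. Cover a neighborhood of the ellipse by finitely many rectangles of diameter at most $\kappa$. By (4.2), each occupied rectangle lies within $o(1)$ of the ellipse and has unnormalized weight at most $N^{\sup\Phi_t+O(\kappa)}$, the supremum being over that rectangle. A small rectangle inside the ellipse, near the maximizer, has weight at least $N^{\Phi_t(a(t),b(t))-O(\kappa)}$. Since the maximizer is unique and $\kappa$ is arbitrary, the claim follows.

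Suppose $t=\infty$. Each $J_j$ contains an index with $a_\ell\ge\sqrt2-\kappa$. Relative to that index, those with $a_\ell\le\sqrt2-2\kappa$ have total weight at most $N^{5-t_\nu\kappa}\to0$. The first bound in (4.2) then forces concentration at $(\sqrt2,0)$.

We conclude by (4.3) and (3.6), because $M=O(L/\sqrt\nu)$ and $\delta\sqrt{\log\nu}=o(L/\sqrt\nu)$.

(b) Since $q^t(X)=\sum_j\omega_jX_j+\Delta_1(X)$, the upper bound follows from (a).

For the lower bound, take $t=\nu$. Put $r=\sqrt{2\log(N/n)}$ and $\rho=2\log\nu/r=o(1)$. For a standard normal variable $G$, the usual tail bounds give
$$NP(G>r+\rho)\le n\nu^{-2},\qquad|J_j|\,P(G>r-\rho)\ge c\nu^2/r\ge\nu .$$
So w.h.p. all the maxima $\max_{\ell\in J_j}\langle e,g_\ell\rangle$ lie within $\rho$ of $r$.

If $X_j\le X_*-3\rho$, every $\ell\in J_j$ therefore has $f_\ell\le\max_mf_m-\nu$, and so $\pi_\ell\le N^4e^{-\nu}$. By Lemma 2(a), these kernels have total $\omega$-weight at most $3e^{-10L}$. As $|X_j|\le2\sqrt\nu$, we obtain $\sum_j\omega_jX_j\ge X_*-o(1)$. Part (a) concludes.

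(c) We have $q^0(X)=0\le X_*$, so a solution exists by (b) and continuity in $t$. Every solution has $\Delta_1(X)\ge z$. By the proof of (a), the indices with $M_\ell\ge z/2$ then carry $\pi$-weight $1-o(1)$. The union $W$ of their sets $V_\ell$ satisfies $q^t(W)\to1$.

On the other hand, $\psi\ge z^2/(128\varepsilon^2)$ on $W$. By (F5), (2.3) and (4.6),
$$p^c(W)\le\frac{128\varepsilon^2}{z^2}\Big(\log n+\frac{z^2}2+\log4\nu\Big)\to0 .\qquad∎$$

## 5. Consequences for the implementation and for the application

### 5.1. Choice of the bandwidth

The results above use the lower bound on $B$ in Hypothesis 1. A much wider kernel gives an almost constant surrogate, but the multiplier can restore its amplitude. The resulting tilt is linear. Linear surrogates have also been found effective in high-dimensional Bayesian optimization [12].

**Proposition 4 (Wide kernel).** *Draw the learned set from $p$. Take $B=\beta I$ and $f_\ell=\tau\hat s^2\beta^{-1}\langle e,y_\ell\rangle$. As $\beta\to0$, $q_1$ converges in total variation. The total variation distance from its limit to the exact posterior $p_{\tau e}$ is $O(|\tau|\nu/\sqrt N)$ in probability.*

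**Proof (Proposition 4).** We have $\nabla\hat f(x)=\tau\hat s^2\Sigma(x)e$, where $\Sigma(x)$ is the covariance matrix of the $y_\ell$ under the weights $w_\ell(x)$. For a fixed set, $\Sigma(x)$ is bounded uniformly in $x$ and $\beta$. As $\beta\to0$, it tends to the empirical covariance $\Sigma_N$. By dominated convergence, $q_1\to p_v$ with $v=\tau\hat s^2\Sigma_Ne$.

The prior is centered, $\hat s^2\operatorname{Cov}p=I$, and $p(|x|^2X^2)\le C\nu$. Hence $|v-\tau e|=O(|\tau|\sqrt{\nu/N})$ in probability.

By (2.2), every $p_v$ has covariance at most $(4\nu+1)I$. Differentiating the density in $v$ shows that $v\mapsto p_v$ is $C\sqrt\nu$-Lipschitz in total variation. ∎

### 5.2. Discussion of the homogenization results

In the application of [1], $\log N/\sqrt\nu\approx1.3$ and $\hat s\approx0.667$. The floor of Proposition 2(a) corresponds to a standard deviation equal to $\hat s$ times that of the prior. Table 1 is computed from the values reported in [1, Section 5.10].

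**Table 1.** Dispersion coefficient multiplied by the norm of the mean elasticity matrix, relative to the prior.

| Case | SC1 | SC2 | SC3 |
|---|---|---|---|
| Target | 0.46 | 0.62 | 0.75 |
| Obtained in [1] | 0.65 | 0.67 | 0.69 |

The means are matched well in [1], while the dispersions stay near $\hat s$ for three different targets. This agreement is only suggestive. The dimension is moderate, the observable is nonlinear, the reported dispersions are modes, and the third target lies above the floor. Moreover, [1] attributes the gap to its residue constraint and reports an improvement when that constraint is removed.

## 6. Conclusions

With a bandwidth of order one, moving a mean a fixed distance beyond the kernels of the prior requires $\log N$ of order $\sqrt\nu$, in the absence of outliers. This order is also sufficient for a linear constraint. At this size, matching the target does not show that the Kullback–Leibler posterior has been found, since the two measures can be asymptotically singular.

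The necessity of the order $\sqrt\nu$ is proved for the complete iteration. The exact constant, the singularity, and the variance floor beyond the threshold are proved for the first constrained iteration only. Their extension to later iterations, and to a generator stopped before equilibrium, remains open.

## References

[1] C. Soize, Probabilistic learning inference of boundary value problem with uncertainties based on Kullback-Leibler divergence under implicit constraints, arXiv:2202.05112 (2022).

[2] C. Soize, R. Ghanem, Probabilistic learning on manifolds constrained by nonlinear partial differential equations for small datasets, arXiv:2010.14324 (2020).

[3] G. Biroli, M. Mézard, Kernel density estimators in large dimensions, arXiv:2408.05807 (2024).

[4] Stein-Bregman transport: a unified theory of diffusion, inductive moment matching and drifting, arXiv:2612.18959 (2026).

[5] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Physical Review B 24 (1981) 2613–2626.

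[6] M. Radovanović, A. Nanopoulos, M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data, Journal of Machine Learning Research 11 (2010) 2487–2531.

[7] A. Klivans, R. O'Donnell, R. Servedio, Learning geometric concepts via Gaussian surface area, Proceedings of FOCS (2008), Theorem 20.

[8] A. De, S. Nadimpalli, R. Servedio, Gaussian approximation of convex sets by intersections of halfspaces, arXiv:2311.08575 (2023).

[9] A. D. Barbour, Stein's method for diffusion approximations, Probability Theory and Related Fields 84 (1990) 297–322.

[10] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

[11] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd edition, Springer, 1998, Theorem 2.3.6.

[12] C. Doumont, D. Fan, N. Maus, J. R. Gardner, H. Moss, G. Pleiss, We still don't understand high-dimensional Bayesian optimization, arXiv:2512.00170 (2025).
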